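# Range and optimality of the geometric construction of quantum relative entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mosonyi, Bunth and Vrana constructed additive and monotone quantum relative entropies by inserting the Kubo–Ando mean $\sigma\#_\gamma\varrho$, $0<\gamma<1$, into the second argument of a given one. Every relative entropy obtained in this way dominates the maximal Rényi divergence $D_\gamma^{\max}$. We prove the converse for finite-dimensional systems: every additive and monotone relative entropy that dominates $D^{\max}_\gamma$ comes from their construction. The smallest one is the $\gamma$-weighted geometric Umegaki relative entropy.

For states with equal supports we prove more. We determine the range of the construction at every finite positive Rényi order. For every additive and monotone relative entropy, we find the largest multiple of each geometric Umegaki relative entropy that lies below it. If it dominates a multiple of the Belavkin–Staszewski relative entropy, then the difference is again monotone. If it agrees with the Belavkin–Staszewski relative entropy to second order on qubits, then the two agree in every dimension.

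## I. Introduction

The Rényi divergence of order $\alpha>0$ of two probability distributions with the same finite support is
$$D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_i p_i^\alpha q_i^{1-\alpha},$$
with the Kullback–Leibler divergence as its value at $\alpha=1$. It is additive on products and monotone under data processing. Its quantum extensions with these two properties form a convex set, which we denote by $\mathfrak D_\alpha$. The elements of $\mathfrak D_1$ are the additive and monotone quantum relative entropies. The smallest is the Umegaki relative entropy $D^{\rm Um}$ [7, 14], and the largest is the Belavkin–Staszewski relative entropy $D^{\max}$ [2, 8].

Extending an idea of Bunth and Vrana [3], Mosonyi, Bunth and Vrana [10] introduced the transformation
$$\Delta^{\#_\gamma}(\varrho\|\sigma):=\frac1{1-\gamma}\,\Delta(\varrho\|\sigma\#_\gamma\varrho),\qquad \gamma\in(0,1).\tag{1}$$
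It maps $\mathfrak D_\beta$ into $\mathfrak D_{\gamma+(1-\gamma)\beta}$. Applied to $D^{\rm Um}$, it gives the geometric relative entropies $D^{{\rm Um},\#_\gamma}$, which connect $D^{\rm Um}$ to $D^{\max}$ on invertible states. Monotonicity under the trace shows that every output of the transformation satisfies
$$\Delta^{\#_\gamma}(\varrho\|\sigma)\ \ge\ \frac1{\gamma-1}\log\operatorname{Tr}\sigma\#_\gamma\varrho=D_\gamma^{\max}(\varrho\|\sigma).\tag{2}$$

Much more is now known about these sets. Capel and Costa Rico [4] found a second interpolating family, the geodesic relative entropies. Mosonyi [9] showed that the other, barycentric, construction of [10] does not preserve additivity in general. Roy [12] described all elements of $\mathfrak D_\alpha$ through mixtures and pointwise limits of complex interpolation formulas, and lists the convex structure at order one among the remaining questions.

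Here we ask which divergences the transformation (1) reaches, and whether the geometric relative entropies are optimal in some sense. The transformation is easy to invert as a map on functions. However, the inverse involves the power $1/(1-\gamma)$, which is not operator monotone, so there is no evident reason for it to preserve data processing. Our main result is that the elementary bound (2) is the only obstruction. For $\Delta\in\mathfrak D_1$ and $\gamma\in(0,1)$,
$$\Delta\ge D^{\max}_\gamma\iff \Delta=\Delta_0^{\#_\gamma}\text{ for some }\Delta_0\in\mathfrak D_1\iff\Delta\ge D^{{\rm Um},\#_\gamma}.\tag{3}$$

The paper is organized as follows. Section II collects the tools. In Section III we extend every $\Delta\in\mathfrak D_\alpha$ from pairs of states to operator-valued measures on the real line. The theorem of Mu, Pomatto, Strack and Tamuz on monotone additive statistics [11] then attaches to $\Delta$ a probability measure $\mu_\Delta$ on Rényi orders, which describes its behavior near pure states. We also prove a comparison theorem for operator-valued measures, an operator version of the catalytic comparison of distributions in [11].

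In Section IV we prove (3), its counterpart at the other orders, and its extension to unequal supports at order one. It follows that each $D^{{\rm Um},\#_\gamma}$ is an extreme point of $\mathfrak D_1$.

In Section V we prove, for every $\Delta\in\mathfrak D_1$ and all states with equal supports, the lower bound
$$\Delta\ \ge\ \left(\int\min\Big\{1,\frac{s(1-\gamma)}{\gamma(1-s)}\Big\}\,d\mu_\Delta(s)\right)D^{{\rm Um},\#_\gamma}.$$
The constant is the best possible for every $\Delta$, already on qubits. We then prove the two results on $D^{\max}$ stated in the abstract. The appendices contain two auxiliary proofs. The classification in [12] is not used.

## II. Preliminaries

All Hilbert spaces are finite-dimensional. A channel is a completely positive trace-preserving map, and $[\chi]:=|\chi\rangle\langle\chi|$. By a *pair* we mean $(\varrho,\sigma)$, where $\varrho$ is a state and $\sigma$ is a positive semi-definite (PSD) operator with the same support. Powers and logarithms are taken on the support.

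**Definition II.1.** For $\alpha\in(0,+\infty)$, let $\mathfrak D_\alpha$ be the set of real-valued functions on pairs of states with equal supports, in all dimensions, that are additive on tensor products, non-increasing under channels, and equal to $D_\alpha$ on commuting states. We extend them to all pairs by
$$\Delta(\varrho\|c\sigma):=\Delta(\varrho\|\sigma)-\log c,\qquad c>0.$$

No continuity is assumed. This is the same class as in [12].

For a pair and $t\in\mathbb R$, put
$$G_t(\varrho\|\sigma):=\varrho^{1/2}(\varrho^{-1/2}\sigma\varrho^{-1/2})^t\varrho^{1/2}=\sigma\#_{1-t}\varrho .$$
This is multiplicative on tensor products and covariant under $X\mapsto VXV^*$ for injective $V$. It satisfies $G_t(\varrho\|G_u(\varrho\|\sigma))=G_{tu}(\varrho\|\sigma)$. For a channel $\Phi$,
$$t\big[G_t(\Phi(\varrho)\|\Phi(\sigma))-\Phi(G_t(\varrho\|\sigma))\big]\ge0,\qquad t\in[-1,1].\tag{4}$$
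This is the operator Jensen inequality [6] for the unital map $X\mapsto\Phi(\varrho)^{-1/2}\Phi(\varrho^{1/2}X\varrho^{1/2})\Phi(\varrho)^{-1/2}$. If $\Phi$ is a measurement, the scalar Jensen inequality gives (4) for all $t\le1$.

For $s\in[0,2]$, the maximal Rényi divergence [8] is $D_s^{\max}=\frac1{s-1}\log\operatorname{Tr}G_{1-s}$, with the limit $D_1^{\max}=D^{\max}$. The regularized measured Rényi divergence $\overline D^{\rm meas}_\beta$ belongs to $\mathfrak D_\beta$. It is $D^{\rm Um}$ for $\beta=1$ and the sandwiched Rényi divergence for $\beta>1$; see [10, Section III C].

For a compactly supported probability measure $\nu$ on $\mathbb R$, let
$$K_t(\nu):=\frac1t\log\int e^{tx}\,d\nu(x),\qquad t\in[-\infty,+\infty],$$
with the values at $0$ and $\pm\infty$ defined by limits. It is non-decreasing in $t$, and $K_0$ is the mean.

**Theorem II.2** ([11, Theorem 1]). *Let $S$ be a real function on compactly supported probability measures on $\mathbb R$. Assume that $S$ is additive under convolution, non-decreasing in the stochastic order, and that $S(\delta_x)=x$. Then $S=\int K_t\,dm(t)$ for a unique Borel probability measure $m$ on $[-\infty,+\infty]$.*

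**Lemma II.3.** *Let $S=\int K_t\,dm(t)$ and $u>0$. If $S\le K_u$ on finitely supported measures, then $m((u,+\infty])=0$. If $S\ge K_{-u}$ on them, then $m([-\infty,-u))=0$.*

*Proof.* For $\nu=(1-e^{-uL})\delta_0+e^{-uL}\delta_L$ we have $K_u(\nu)\le(\log2)/u$. Also $K_t(\nu)\ge0$ for all $t$, and $K_t(\nu)\ge L(1-u/t)$ for $t>u$. Let $L\to+\infty$. The second assertion follows by reflection. ∎

The next lemma is the two-variable case of the matrix version of Pólya's theorem [13].

**Lemma II.4.** *Let $T(z)=\sum_{k=0}^dT_kz^k$ have self-adjoint coefficients. Assume $T_0>0$, $T_d>0$, and $T(z)>0$ for all $z>0$. Then $(1+z)^nT(z)$ has PSD coefficients for large $n$.*

*Proof.* In terms of falling factorials, the coefficient of $z^j$ divided by $\binom{n+d}j$ is
$$\sum_k\frac{(j)_k\,(n+d-j)_{d-k}}{(n+d)_d}\,T_k .$$
Uniformly in $j$, this is within $O(1/n)$ of $\sum_ku^k(1-u)^{d-k}T_k$ at $u=j/(n+d)$. The latter is positive definite on the compact interval $[0,1]$. ∎

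We also use a consequence of the Gram matrix criterion for state transformations; see [5].

**Lemma II.5.** *Let $(\chi_i)_i$ be linearly independent unit vectors. There is a $\delta>0$ such that, for any states $(\tau_i)_i$ on any Hilbert space with $\|\tau_i-\tau_j\|_1\le\delta$ for all $i,j$, some channel maps each $[\chi_i]$ to $\tau_i$.*

*Proof.* By the Powers–Størmer inequality, the canonical purifications $\psi_i$ satisfy $\langle\psi_i,\psi_j\rangle=\operatorname{Tr}\tau_i^{1/2}\tau_j^{1/2}\in[1-\delta/2,1]$. For small $\delta$, the matrix $(\langle\chi_i,\chi_j\rangle/\langle\psi_i,\psi_j\rangle)_{i,j}$ is therefore positive definite. It is the Gram matrix of some unit vectors $\eta_i$. Apply the isometry $\chi_i\mapsto\psi_i\otimes\eta_i$ and a partial trace. ∎

The last lemma is proved in Appendix A.

**Lemma II.6.** *Let $\Delta\in\mathfrak D_\alpha$.*

1. *If $(\varrho,\sigma)$ and $(\varrho,\sigma')$ are pairs with $\sigma\le\sigma'$, then $\Delta(\varrho\|\sigma')\le\Delta(\varrho\|\sigma)$.*
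2. *Let $C^{-1}\varrho\le\sigma\le C\varrho$. Let $\Psi$ be completely positive, with $\operatorname{Tr}\Psi(\varrho)=1$ and $\Psi^*(I)\le(1+\varepsilon)I$. Then $\Delta(\Psi(\varrho)\|\Psi(\sigma))\le\Delta(\varrho\|\sigma)+\log(1+C^2\varepsilon)$.*

## III. Divergences of operator-valued measures

Throughout this section, $\Delta\in\mathfrak D_\alpha$ is fixed.

### A. Definition and basic properties

**Definition III.1.** An *ensemble* is a finite family $M=(M_i,x_i)_i$ of non-zero PSD operators and real numbers with $\sum_i\operatorname{Tr}M_i=1$. We write
$$\widehat M(t):=\sum_ie^{tx_i}M_i,\qquad\Delta(M):=\Delta(\widehat M(0)\|\widehat M(1)).$$
The ensemble is *independent* if the ranges of the $M_i$ are linearly independent subspaces. A *refinement* of $M$ is an ensemble $(M_{ia},x_i)_{i,a}$ with $\sum_aM_{ia}=M_i$.

*Tags* for $M$ are linearly independent unit vectors $\chi=(\chi_i)_i$. They give the independent ensemble $M^\chi:=(M_i\otimes[\chi_i],x_i)_i$. We define
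$$\widetilde\Delta(M):=\inf_\chi\Delta(M^\chi).$$

Discarding the tags shows that $\widetilde\Delta(M)\ge\Delta(M)$. We say that the tags *merge* if $|\langle\chi_i,\chi_j\rangle|\to1$ for all $i,j$. By Lemma II.5, any fixed tags can eventually be mapped to merging ones. Hence
$$\Delta(M^\chi)\to\widetilde\Delta(M)\quad\text{as the tags merge.}\tag{5}$$
Nearly parallel tags reveal almost nothing about $i$ to a measurement, but their linear independence is fully visible to geometric means.

**Proposition III.2.**

1. *$\widetilde\Delta(\Phi(M))\le\widetilde\Delta(M)$ for every channel $\Phi$, where $\Phi(M):=(\Phi(M_i),x_i)_i$.*
2. *$\widetilde\Delta(M*N)=\widetilde\Delta(M)+\widetilde\Delta(N)$ for $N=(N_j,y_j)_j$, where $M*N:=(M_i\otimes N_j,x_i+y_j)_{i,j}$.*
3. *$\widetilde\Delta$ is non-increasing in each $x_i$, and adding $c$ to every $x_i$ lowers it by $c$.*
4. *$\widetilde\Delta(M)=\Delta(M)$ if $M$ is independent.*
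5. *$\widetilde\Delta$ is invariant under refinement.*

*Proof.* Item 1 is immediate. Item 2 follows from (5) with product tags, and item 3 follows from Lemma II.6.

We next show that
$$\widetilde\Delta(M')=\Delta(M)\quad\text{if $M$ is independent and $M'$ refines $M$.}\tag{6}$$
Only the inequality "$\le$" needs proof. Restrict to the direct sum of the ranges of the $M_i$, and let $P_i$ be the corresponding oblique projections. Take tags $\chi_{ia}$ in a fixed space, all converging to one unit vector $\chi$. Then
$$V:=\sum_{i,a}M_{ia}M_i^{-1}P_i\otimes|\chi_{ia}\rangle\ \longrightarrow\ I\otimes|\chi\rangle .$$
The block matrix $(M_{ia}^{1/2}M_i^{-1}M_{ib}^{1/2})_{a,b}$ is a projection, so it is at most the identity. Therefore
$$R_i:=\sum_aM_{ia}\otimes[\chi_{ia}]-VM_iV^*\ge0,$$
and $R_i\to0$. The completely positive map
$$\Psi(X):=VXV^*+\sum_i\frac{\operatorname{Tr}P_iXP_i^*}{\operatorname{Tr}M_i}\,R_i$$
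sends $M_i$ to $\sum_aM_{ia}\otimes[\chi_{ia}]$, and $\Psi^*(I)\to I$. Lemma II.6 gives (6), and with it item 4.

Now let $M'$ refine an arbitrary $M$. For tags $\chi$ of $M$, item 1 and (6) give
$$\widetilde\Delta(M')\le\widetilde\Delta\big((M_{ia}\otimes[\chi_i],x_i)_{i,a}\big)=\Delta(M^\chi).$$
Thus $\widetilde\Delta(M')\le\widetilde\Delta(M)$. Conversely, given tags $(\chi'_{ia})$ of $M'$, Lemma II.5 gives a channel $[\chi'_{ia}]\mapsto[\chi_i]$ for sufficiently merged tags $\chi$ of $M$. This proves the reverse inequality. ∎

By item 5, we may identify an ensemble with the operator-valued measure $\sum_iM_i\delta_{x_i}$, and take convex combinations of ensembles. Ensembles on $\mathbb C$ are finitely supported probability measures.

Write $N\preceq M$ if $M$ is obtained from $N$ by finitely many moves, each of which transfers a PSD part of an atom to a point on its right. For scalar measures this is the stochastic order. Items 3 and 5 give
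$$N\preceq M\implies\widetilde\Delta(M)\le\widetilde\Delta(N).\tag{7}$$

Given a pair, write $\varrho^{-1/2}\sigma\varrho^{-1/2}=\sum_ie^{x_i}E_i$ for the spectral decomposition on the support, and put
$$M_{\varrho,\sigma}:=\sum_i\varrho^{1/2}E_i\varrho^{1/2}\,\delta_{x_i}.$$
This is Matsumoto's optimal reverse test [8], written as an ensemble. It is independent, and for $s\in[0,2]$,
$$\widehat M_{\varrho,\sigma}(t)=G_t(\varrho\|\sigma),\qquad\widetilde\Delta(M_{\varrho,\sigma})=\Delta(\varrho\|\sigma),\qquad-K_{1-s}(\operatorname{Tr}M_{\varrho,\sigma})=D_s^{\max}(\varrho\|\sigma).\tag{8}$$
For a scalar measure $\nu$, let $\nu^{\rm cl}$ denote $\nu$ with orthonormal tags. This ensemble is independent and commutative, so $\widetilde\Delta(\nu^{\rm cl})=-K_{1-\alpha}(\nu)$.

### B. The boundary measure

**Theorem III.3.** *Let $\bar\alpha:=\min\{2,\max\{1,\alpha\}\}$. There is a unique probability measure $\mu_\Delta$ on $[0,\bar\alpha]$ such that*
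$$\widetilde\Delta(\nu)=-\int K_{1-s}(\nu)\,d\mu_\Delta(s)\tag{9}$$
*for all scalar ensembles $\nu$. On all pairs,*
$$\Delta\ge\int D^{\max}_s\,d\mu_\Delta(s).\tag{10}$$
*For $\gamma\in(0,1)$, we have $\Delta\ge D_\gamma^{\max}$ if and only if $\mu_\Delta([0,\gamma))=0$.*

*Proof.* Put $S(\nu):=-\widetilde\Delta(\nu)$. By Proposition III.2 and (7), $S$ is additive and stochastically monotone, and $S(\delta_x)=x$. It changes by at most $h$ if all mass moves by at most $h$. Rounding to finer and finer lattices therefore extends $S$ to all compactly supported measures, with the same properties. Theorem II.2 gives $S=\int K_t\,dm(t)$ for a unique $m$.

Since $\Delta(\nu)\le\widetilde\Delta(\nu)\le\Delta(\nu^{\rm cl})$, we have $K_{1-\alpha}\le S\le K_1$. By Lemma II.3, $m$ is supported on $[\min\{0,1-\alpha\},1]$. Applying the trace to $M_{\varrho,\sigma}$ gives
$$\Delta(\varrho\|\sigma)\ge-S(\operatorname{Tr}M_{\varrho,\sigma}).\tag{11}$$

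It remains to exclude $t<-1$. For $L>1$ let $v=(1,\sqrt{L-1})$, and put
$$B':=I+[v]\ \le\ B:=\operatorname{diag}(4,2L),\qquad\varrho:=\operatorname{diag}(1-\vartheta,\vartheta).$$
Then $\sigma:=\varrho^{1/2}B^{-1}\varrho^{1/2}$ commutes with $\varrho$ and lies below $\sigma':=\varrho^{1/2}B'^{-1}\varrho^{1/2}$. By Lemma II.6,
$$\Delta(\varrho\|\sigma')\le D_\alpha(\varrho\|\sigma)\to\log4\qquad(\vartheta\searrow0).$$
Meanwhile $\operatorname{Tr}M_{\varrho,\sigma'}\to(1-1/L)\delta_0+(1/L)\delta_{-\log(1+L)}$. For this limit measure, $-K_t\ge0$ for all $t$, and $-K_t\ge(1-1/|t|)\log L$ for $t<-1$. Thus (11) gives
$$(\log L)\int_{t<-1}(1-1/|t|)\,dm(t)\le\log4 .$$
As $L$ is arbitrary, $m$ has no mass below $-1$.

Let $\mu_\Delta$ be the image of $m$ under $t\mapsto1-t$. Then (9) holds, and (10) follows from (8) and (11). If $\mu_\Delta([0,\gamma))=0$, then (10) gives $\Delta\ge D_\gamma^{\max}$. Conversely, covariance of $G_t$ gives $D_\gamma^{\max}(\nu^\chi)=-K_{1-\gamma}(\nu)$ for all tags. So $\Delta\ge D_\gamma^{\max}$ implies $S\le K_{1-\gamma}$, and Lemma II.3 applies. ∎

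We call $\mu_\Delta$ the *boundary measure* of $\Delta$. By (5), formula (9) says that for strictly positive probability vectors $p,q$,
$$\Delta\Big(\sum_ip_i[\chi_i]\,\Big\|\,\sum_iq_i[\chi_i]\Big)\longrightarrow\int D_s(p\|q)\,d\mu_\Delta(s)\quad\text{as the tags merge.}\tag{12}$$
In particular, the map $\Delta\mapsto\mu_\Delta$ is affine.

**Example III.4.** On the pairs in (12) we have $G_t=\sum_ip_i^{1-t}q_i^t[\chi_i]$. Hence $D_\alpha^{\max}$ has boundary measure $\delta_\alpha$ for $\alpha\le2$. The same identity shows that
$$\mu_{\Delta^{\#_\gamma}}\text{ is the image of }\mu_\Delta\text{ under }s\mapsto\gamma+(1-\gamma)s.\tag{13}$$

**Example III.5.** The geodesic relative entropies of [4] are
$$D^{(u)}(\varrho\|\sigma)=(1-u)\operatorname{Tr}\varrho\log\varrho-\operatorname{Tr}\varrho\log Z,\qquad Z:=\varrho^{-u/2}\sigma\varrho^{-u/2},\quad u\in[0,1].$$
They belong to $\mathfrak D_1$ by [4], and $D^{(0)}=D^{\rm Um}$, $D^{(1)}=D^{\max}$.

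Let $u<1$. On the pairs in (12), $A:=\varrho^{-1/2}\sigma\varrho^{-1/2}$ and $A^{-1}$ are bounded by a constant $C$, and the eigenvalues of $\varrho$ and $\sigma$ tend to $0$ or $1$. Since $Z=\varrho^{(1-u)/2}A\varrho^{(1-u)/2}$, we get $Z-\sigma\to0$ and $\varrho\le CZ$. Thus
$$0\le D^{(u)}(\varrho\|\sigma)\le C\operatorname{Tr}Z|\log Z|\to0 .$$
The boundary measure of $D^{(u)}$ is therefore $\delta_0$ for every $u<1$. Taking $u=0$ and using (13), we see that $D^{{\rm Um},\#_\gamma}$ has boundary measure $\delta_\gamma$.

### C. A comparison theorem

The boundary measure was defined from scalar ensembles only. The next theorem shows that it controls $\widetilde\Delta$ in all dimensions.

**Theorem III.6.** *Let $a\le0<b$, and assume that $1-s\in[a,b]$ for all $s\in\operatorname{supp}\mu_\Delta$. Let $M,N$ be ensembles on the same space with*
$$\widehat M(0)=\widehat N(0),\qquad t\big(\widehat M(t)-\widehat N(t)\big)\ge0\quad\text{for }t\in[a,b].$$
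*Then $\widetilde\Delta(M)\le\widetilde\Delta(N)$.*

*Proof.* We may assume $\varrho:=\widehat M(0)>0$. Write $H_{M,N}(t):=(\widehat M(t)-\widehat N(t))/t$, extended continuously to $t=0$. For $y>x$, the function $(e^{ty}-e^{tx})/t$ is strictly positive on $\mathbb R$. So moving mass of $M$ to the right, or mass of $N$ to the left, can only increase $H_{M,N}$.

*Step 1: passing to a lattice.* Fix $h>0$. Obtain $M'$ from $M$ by $x\mapsto h\lceil x/h\rceil+h$, and $N'$ from $N$ by $x\mapsto h\lfloor x/h\rfloor$. Then
$$\widetilde\Delta(M)\le\widetilde\Delta(M')+2h,\qquad\widetilde\Delta(N')\le\widetilde\Delta(N)+h.\tag{14}$$
Every atom of $M$ has moved strictly, so $H_{M',N'}>0$ on $[a,b]$. By continuity, this holds on $[a-2u,b+2u]$ for some $u>0$. Choose $C\in h\mathbb N$ such that $M'$ and $N'$ are supported in $[-C,C]$.

*Step 2: extending the inequality to all $t$.* For large $L\in h\mathbb N$, let $\eta:=e^{-(b+u)L}$ and $\zeta:=e^{(a-u)L}$. Put
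$$M'':=(1-\eta)M'+\eta\varrho\,\delta_{L-C},\qquad N'':=(1-\zeta)N'+\zeta\varrho\,\delta_{C-L}.$$
With $\nu_+:=(1-\eta)\delta_0+\eta\delta_L$ and $\nu_-:=(1-\zeta)\delta_0+\zeta\delta_{-L}$, we have
$$M'\preceq M''\preceq M'*\nu_+,\qquad N'*\nu_-\preceq N''\preceq N'.$$
By (7), (9) and the assumption on the support,
$$\widetilde\Delta(M')\le\widetilde\Delta(M'')+K_b(\nu_+),\qquad\widetilde\Delta(N'')\le\widetilde\Delta(N')-K_a(\nu_-).\tag{15}$$
Both error terms tend to $0$ as $L\to+\infty$.

We still have $H_{M'',N''}>0$ on $[a-2u,b+2u]$. If $L$ is large, then for all $t\ge b+2u$,
$$\widehat{M''}(t)\ge\exp\Big(t\Big(\frac{uL}{b+2u}-C\Big)\Big)\varrho>e^{tC}\varrho\ge\widehat{N''}(t).$$
In the same way, $\widehat{N''}(t)>\widehat{M''}(t)$ for all $t\le a-2u$. Hence $H_{M'',N''}>0$ on $\mathbb R$.

*Step 3: a binomial catalyst.* With $z=e^{ht}$, write
$$\widehat{M''}(t)-\widehat{N''}(t)=(z-1)T(z).$$
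The Laurent polynomial $T$ is positive definite for $z>0$, and its extreme coefficients are $\eta\varrho$ and $\zeta\varrho$. By Lemma II.4, for some $n$,
$$\Big(\frac{1+z}2\Big)^nT(z)=\sum_jR_jz^j,\qquad R_j\ge0 .$$
Let $\kappa:=(\frac12\delta_0+\frac12\delta_h)^{*n}$. Denote the atoms of $M''*\kappa$ and $N''*\kappa$ at $jh$ by $A_j$ and $B_j$. Comparing coefficients gives
$$B_j+R_{j-1}=A_j+R_j .$$
Start from $N''*\kappa$ and, going from left to right, move $R_j$ from $jh$ to $(j+1)h$. The identity shows that each move is allowed and leaves $A_j$ behind. Thus $N''*\kappa\preceq M''*\kappa$.

By (7) and additivity, $\widetilde\Delta(M'')\le\widetilde\Delta(N'')$. Combine this with (14) and (15), let $L\to+\infty$, and then let $h\searrow0$. ∎

## IV. The range of the geometric construction

### A. Equal supports

**Theorem IV.1.** *Let $\Delta\in\mathfrak D_\alpha$, let $0<\gamma<\min\{1,\alpha\}$, and put $\beta:=(\alpha-\gamma)/(1-\gamma)$. The following are equivalent:*

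1. *$\Delta=\Delta_0^{\#_\gamma}$ for some $\Delta_0\in\mathfrak D_\beta$, which is then unique.*
2. *$\operatorname{supp}\mu_\Delta\subseteq[\gamma,2-\gamma]$.*

*If $\alpha\le2-\gamma$, and in particular if $\alpha=1$, they are also equivalent to:*

3. *$\Delta\ge D_\gamma^{\max}$.*

*Proof.* Every boundary measure is supported in $[0,2]$, so 1 implies 2 by (13). If $\alpha\le2-\gamma$, then $\bar\alpha\le2-\gamma$, and 2 is equivalent to 3 by Theorem III.3.

Assume 2, and put $t_0:=1-\gamma$. The only function with $\Delta_0^{\#_\gamma}=\Delta$ is
$$\Delta_0(\varrho\|\tau):=t_0\,\Delta\big(\varrho\,\|\,G_{1/t_0}(\varrho\|\tau)\big).\tag{16}$$
It is additive, satisfies the scaling law, and equals $D_\beta$ on commuting pairs. It remains to prove that it is monotone.

Let $\Phi$ be a channel. Let $M$ be the ensemble in (8) for the pair on the right of (16). Let $M'$ be the corresponding ensemble with $(\Phi(\varrho),\Phi(\tau))$ in place of $(\varrho,\tau)$. Then
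$$\widehat M(t)=G_{t/t_0}(\varrho\|\tau),\qquad\widehat{M'}(t)=G_{t/t_0}(\Phi(\varrho)\|\Phi(\tau)).$$
By (4), the ensembles $M'$ and $\Phi(M)$ satisfy the hypothesis of Theorem III.6 on $[-t_0,t_0]$. Therefore
$$\Delta_0(\Phi(\varrho)\|\Phi(\tau))=t_0\widetilde\Delta(M')\le t_0\widetilde\Delta(\Phi(M))\le t_0\widetilde\Delta(M)=\Delta_0(\varrho\|\tau).\qquad∎$$

**Corollary IV.2.** *Let $\alpha,\beta,\gamma$ be as in Theorem IV.1, without the restriction $\alpha\le2-\gamma$. Then $(\overline D_\beta^{\rm meas})^{\#_\gamma}$ is the smallest element of $\mathfrak D_\alpha$ that dominates $D_\gamma^{\max}$. For $\alpha=1$ this is $D^{{\rm Um},\#_\gamma}$, and it is an extreme point of $\mathfrak D_1$.*

*Proof.* This divergence dominates $D_\gamma^{\max}$ by (2). Let $\Delta\ge D_\gamma^{\max}$, so that $\operatorname{supp}\mu_\Delta\subseteq[\gamma,2]$. For a measurement $\Phi$, inequality (4) holds for all $t\le1$. The preceding proof, now on the interval $[-1,t_0]$, shows that the function (16) is monotone under measurements. As it is additive, $\Delta_0\ge\overline D_\beta^{\rm meas}$. This proves minimality.

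Suppose $D^{{\rm Um},\#_\gamma}=\frac12(\Delta_1+\Delta_2)$ in $\mathfrak D_1$. The boundary measures of $\Delta_1$ and $\Delta_2$ average to $\delta_\gamma$, so both equal $\delta_\gamma$. Both $\Delta_i$ therefore dominate $D_\gamma^{\max}$, hence also $D^{{\rm Um},\#_\gamma}$, and so both equal it. ∎

For $\alpha>1$, the corollary characterizes the divergences of Bunth and Vrana [3].

**Remark IV.3.** For $2-\gamma<\alpha\le2$, the divergence $D_\alpha^{\max}$ satisfies 3 but not 2 in Theorem IV.1. The threshold $2-\gamma$ is therefore sharp.

By Example III.5, no geodesic relative entropy with $u<1$ is in the range of (1) for any $\gamma>0$. This holds although they converge to $D^{\max}$ as $u\nearrow1$. In particular, the boundary measure is not continuous under pointwise limits.

### B. Arbitrary supports

The relative entropies in [10] are defined without support restrictions, and take values in $(-\infty,+\infty]$. The equivalence (3) holds in that setting too. We continue to normalize the first argument.

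**Proposition IV.4.** *Let $D^q$ be an additive and monotone quantum relative entropy defined for all states $\varrho$ and all PSD $\sigma$. Let $\gamma\in(0,1)$ and assume $D^q\ge D_\gamma^{\max}$ on all inputs. Then $D^q=D^{q_0,\#_\gamma}$ on all inputs, for another such relative entropy $D^{q_0}$. In particular, $D^q\ge D^{{\rm Um},\#_\gamma}$.*

*Proof.* First, $D^q$ is non-increasing in its second argument. Indeed, tensor with the classical pair $((1,0),(1,c))$, whose relative entropy is zero, and prepare the added operator on the second letter.

Let $P$ be the support projection of $\varrho$. If it is not contained in the support of $\sigma$, a measurement shows that $D^q(\varrho\|\sigma)=+\infty$. Otherwise we may assume $\sigma>0$. Let $\sigma_{\rm ac}$ be the largest PSD operator below $\sigma$ that is supported in $P$. We claim that
$$D^q(\varrho\|\sigma)=D^q(\varrho\|\sigma_{\rm ac}).\tag{17}$$

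The inequality "$\le$" was just shown. The ranges of $P$ and $\sigma-\sigma_{\rm ac}$ are complementary. Let $Q$ be the oblique projection onto the first along the second. For an orthonormal basis $e_0,e_1$ of $\mathbb C^2$, put
$$V:=P\otimes|e_0\rangle+\vartheta(P-Q)\otimes|e_1\rangle,\qquad\phi:=e_0+\vartheta e_1 .$$
Since $(P-Q)P=0$, the operator $V$ is a contraction for small $\vartheta>0$. Complete $V(\cdot)V^*$ to a channel $\Phi$ by preparing $\varrho\otimes[\phi]/\|\phi\|^2$ with the missing probability. Then, for some $C>0$,
$$\Phi(\varrho)=\varrho\otimes[e_0],\qquad\Phi(\sigma)\le\sigma_{\rm ac}\otimes([e_0]+C[\phi]).$$
As $([e_0]+C[\phi])\#_\gamma[e_0]=[e_0]$, the assumption gives $D^q([e_0]\,\|\,[e_0]+C[\phi])\ge0$. Monotonicity and additivity now yield "$\ge$" in (17).

Apply Theorem IV.1 to the restriction of $D^q$ to equal supports, obtaining $\Delta_0$. Define $D^{q_0}(\varrho\|\sigma):=\Delta_0(\varrho\|\sigma_{\rm ac})$ when the support condition holds, and $+\infty$ otherwise. By [10, Appendix A], the absolutely continuous part is multiplicative on tensor products, satisfies $\Phi(\sigma_{\rm ac})\le\Phi(\sigma)_{\rm ac}$ for channels, and has $\sigma\#_\gamma\varrho=\sigma_{\rm ac}\#_\gamma\varrho$. Thus $D^{q_0}$ is additive and monotone, and (17) gives $D^q=D^{q_0,\#_\gamma}$. Finally, $D^{q_0}\ge D^{\rm Um}$. ∎

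## V. Optimal lower bounds for relative entropies

In this section $\Delta\in\mathfrak D_1$, and $\mu:=\mu_\Delta$ is its boundary measure on $[0,1]$. We put $D^{{\rm Um},\#_1}:=D^{\max}$.

### A. The best constants

For $\gamma\in(0,1]$, let $w_\gamma(s):=\frac{s(1-\gamma)}{\gamma(1-s)}$ for $s<\gamma$, and $w_\gamma(s):=1$ for $s\ge\gamma$.

**Theorem V.1.** *For every $\gamma\in(0,1]$,*
$$\inf\frac{\Delta(\varrho\|\sigma)}{D^{{\rm Um},\#_\gamma}(\varrho\|\sigma)}=\inf\frac{\Delta(\varrho\|\sigma)}{D_\gamma^{\max}(\varrho\|\sigma)}=\int w_\gamma\,d\mu .$$
*The infima are over distinct states with equal supports, in all dimensions. They are unchanged if only qubit states are allowed.*

*Proof.* By (2), the first infimum is at most the second. Let first $\gamma<1$, and put $t_0:=1-\gamma$.

*Lower bound.* Let $R:=D^{{\rm Um},\#_\gamma}(\varrho\|\sigma)$, and let $M:=M_{\varrho,\sigma}$ be supported in $[-C,C]$. The direct part of the quantum Stein lemma [7] gives tests $0\le T_n\le I$ with
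$$p_n:=\operatorname{Tr}T_n\varrho^{\otimes n}\to1,\qquad\log\operatorname{Tr}T_nG_{t_0}(\varrho\|\sigma)^{\otimes n}\le-nt_0R+o(n).$$
Let $\nu_n:=\operatorname{Tr}(T_nM^{*n})/p_n$. Measuring $M^{*n}$ with this test gives an ensemble
$$p_n[e_0]\,\nu_n+(1-p_n)[e_1]\,\nu_n'\ \preceq\ \nu_n*\big(p_n\delta_0+(1-p_n)\delta_{2Cn}\big)^{\rm cl},$$
because $\nu_n$ and $\nu_n'$ are supported in $[-Cn,Cn]$. Hence
$$n\Delta(\varrho\|\sigma)\ge\widetilde\Delta(\nu_n)-2Cn(1-p_n).$$

The function $\Lambda_n(t):=tK_t(\nu_n)$ is convex and satisfies
$$\Lambda_n(0)=0,\qquad\Lambda_n(t_0)\le-nt_0R+o(n),\qquad\Lambda_n(1)\le-\log p_n .$$
Bounding it by its chords on $[0,t_0]$ and $[t_0,1]$ gives
$$-K_{1-s}(\nu_n)\ge n\,w_\gamma(s)R-o(n),$$
uniformly in $s\in[0,1]$. By (9), $\Delta(\varrho\|\sigma)\ge R\int w_\gamma\,d\mu$.

*Sharpness.* Put $k:=(1-\gamma)/\gamma$ and
$$p:=(1-e^{-kL},e^{-kL}),\qquad q:=(e^{-L},1-e^{-L}).$$
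As $L\to+\infty$, we have $D_s(p\|q)/L\to w_\gamma(s)$ boundedly on $[0,1]$. On the qubit pairs in (12), $D^{\max}_\gamma$ equals $D_\gamma(p\|q)$. Let the tags merge, and then let $L\to+\infty$. The second ratio tends to $\int w_\gamma\,d\mu$.

For $\gamma=1$ the claimed constant is $\mu(\{1\})$. The lower bound follows from (10). Sharpness follows from $D^{\max}\ge D^{\max}_\gamma$ by letting $\gamma\nearrow1$. ∎

**Example V.2.** For $0<\gamma_1<\gamma_2<1$ and states with equal supports,
$$D^{{\rm Um},\#_{\gamma_1}}\le D^{{\rm Um},\#_{\gamma_2}}\le\frac{\gamma_2(1-\gamma_1)}{\gamma_1(1-\gamma_2)}\,D^{{\rm Um},\#_{\gamma_1}}.$$
The first inequality is from [10]. The second follows from Theorem V.1, and its constant is optimal. In contrast, a geodesic relative entropy with $u<1$ dominates no positive multiple of any $D^{{\rm Um},\#_\gamma}$ with $\gamma>0$.

### B. The maximal relative entropy as a summand

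We need two further properties at order one, proved in Appendix B. The second is related to the direct-sum rule for relative entropies in [12].

**Lemma V.3.**

1. *If $M=(1-\eta)B+\eta T$ with ensembles $B,T$, and $B$ is supported in $(-\infty,R]$, then $\widetilde\Delta(M)\le\widetilde\Delta(B)+\eta\,(R-K_0(\operatorname{Tr}T))$.*
2. *$\widetilde\Delta$ is convex on the ensembles on a fixed space.*

**Theorem V.4.** *For $c\in(0,1)$, the following are equivalent:*

1. *$\Delta\ge cD^{\max}$ on all states with equal supports.*
2. *$\mu(\{1\})\ge c$.*
3. *$\Delta=cD^{\max}+(1-c)\Delta'$ for some $\Delta'\in\mathfrak D_1$.*

*Proof.* Conditions 1 and 2 are equivalent by Theorem V.1, and 3 implies 1. To deduce 3 from 2, it suffices to show that $\Delta-c_0D^{\max}$ is monotone, where $c_0:=\mu(\{1\})$.

We prove the following strengthening of Theorem III.6. If $\widehat M(0)=\widehat N(0)=\varrho$ and $\widehat N\le\widehat M$ on $[0,1]$, then
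$$\widetilde\Delta(M)\le\widetilde\Delta(N)-c_0\operatorname{Tr}Y,\qquad Y:=\frac{d}{dt}(\widehat M-\widehat N)\Big|_{t=0}\ge0 .\tag{18}$$
This suffices. Given a channel $\Phi$ and a pair $(\omega,\tau)$, take $N=\Phi(M_{\omega,\tau})$ and $M=M_{\Phi(\omega),\Phi(\tau)}$. The hypothesis holds by (4), and by (8),
$$\operatorname{Tr}Y=D^{\max}(\omega\|\tau)-D^{\max}(\Phi(\omega)\|\Phi(\tau)).$$

To prove (18), we may assume $\varrho>0$. After a common shift we may also assume that $N$ is supported in $[0,+\infty)$, so that $\varrho\le\widehat N(t)$ for $t\ge0$. Diagonalizing $\varrho^{-1/2}Y\varrho^{-1/2}$ gives PSD operators $\varrho_j$ and numbers $y_j\ge0$ with
$$\varrho=\sum_j\varrho_j,\qquad Y=\sum_jy_j\varrho_j .$$

Fix $\varepsilon\in(0,1)$ and $U>\max_jy_j/\varepsilon$. For $0\le u\le U<L$, let
$$\nu_u:=(1-u/L)\delta_0+(u/L)\delta_{-L}.$$
Then $\widehat\nu_u=1-ug_L$, where $g_L(t):=(1-e^{-Lt})/L\le\min\{t,1/L\}$ for $t\ge0$. We have $K_0(\nu_u)=-u$, while $K_t(\nu_u)\to0$ as $L\to+\infty$ for every $t>0$. Dominated convergence in (9) gives
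$$\widetilde\Delta(\nu_u)\to c_0u.\tag{19}$$

Define
$$N_L:=(1-\varepsilon)\,N*\nu_U+\varepsilon\sum_j\varrho_j\,\nu_{U-y_j/\varepsilon}.$$
Then $\widehat N_L(0)=\varrho$, and on $[0,1]$,
$$\widehat N_L=\widehat\nu_U\big((1-\varepsilon)\widehat N+\varepsilon\varrho\big)+g_LY\le\widehat\nu_U\widehat N+g_LY .$$
The function $H(t):=(e^{\varepsilon t}\widehat M(t)-\widehat N(t))/t$ is continuous and positive definite on $[0,1]$, with $H(0)=Y+\varepsilon\varrho>Y$. Also $\widehat\nu_U\to1$ uniformly on $[0,1]$. Using $g_L\le t$ near $0$ and $g_L\le1/L$ elsewhere, we get $g_L(t)Y\le\widehat\nu_U(t)\,tH(t)$ on $[0,1]$ for large $L$. Thus
$$\widehat N_L(t)\le e^{\varepsilon t}\,\widehat\nu_U(t)\,\widehat M(t),\qquad t\in[0,1].$$

Apply Theorem III.6 to $M*\nu_U*\delta_\varepsilon$ and $N_L$, and then use convexity:
$$\widetilde\Delta(M)+\widetilde\Delta(\nu_U)-\varepsilon\le(1-\varepsilon)\big(\widetilde\Delta(N)+\widetilde\Delta(\nu_U)\big)+\varepsilon\sum_j(\operatorname{Tr}\varrho_j)\,\widetilde\Delta(\nu_{U-y_j/\varepsilon}).$$
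Let $L\to+\infty$ and use (19). The terms $c_0U$ cancel, leaving
$$\widetilde\Delta(M)-\varepsilon\le(1-\varepsilon)\widetilde\Delta(N)-c_0\operatorname{Tr}Y .$$
Letting $\varepsilon\searrow0$ proves (18). ∎

### C. Second-order behavior on qubits

For $\vartheta,\varepsilon\in(0,1)$, let
$$\varrho_\vartheta:=\begin{pmatrix}1-\vartheta&0\\0&\vartheta\end{pmatrix},\qquad X_\vartheta:=\sqrt{\vartheta(1-\vartheta)}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The operators $\varrho_\vartheta\pm X_\vartheta$ are distinct pure states. So $(\varrho_\vartheta,\varrho_\vartheta+\varepsilon X_\vartheta)$ is a pair of the form in (12), with $p=(\frac12,\frac12)$ and $q=(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2)$. In particular,
$$D_s^{\max}(\varrho_\vartheta\|\varrho_\vartheta+\varepsilon X_\vartheta)=s\varepsilon^2/2+o(\varepsilon^2).\tag{20}$$

**Theorem V.5.** *The mean $\bar s:=\int s\,d\mu(s)$ of the boundary measure is given by*
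$$\bar s=\lim_{\vartheta\searrow0}\ \limsup_{\varepsilon\searrow0}\ \frac2{\varepsilon^2}\,\Delta(\varrho_\vartheta\|\varrho_\vartheta+\varepsilon X_\vartheta).\tag{21}$$
*For any pair in any dimension,*
$$0\le D^{\max}(\varrho\|\sigma)-\Delta(\varrho\|\sigma)\le(1-\bar s)\,\ell^2/8,\tag{22}$$
*where $e^\ell$ is the condition number of $\varrho^{-1/2}\sigma\varrho^{-1/2}$ on its support. In particular, if $\Delta$ agrees with $D^{\max}$ to second order at invertible qubit states, then $\Delta=D^{\max}$ on all pairs.*

*Proof.* By (10) and (20), the inner upper limit in (21) is at least $\bar s$ for every $\vartheta$.

For the converse, put $n:=\lfloor\varepsilon^{-2}\rfloor$, and let $w$ be uniformly distributed on $\{\pm1\}^n$. Define
$$x_w:=\sum_k\log(1+\varepsilon w_k),\qquad\omega_w:=\bigotimes_k(\varrho_\vartheta+w_kX_\vartheta).$$
By Proposition III.2,
$$n\Delta(\varrho_\vartheta\|\varrho_\vartheta+\varepsilon X_\vartheta)=\widetilde\Delta\big(\mathbb E[\omega_w\delta_{x_w}]\big).$$
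The law of $x_w$ does not depend on $\vartheta$. As $\varepsilon\searrow0$, it has bounded second moment and converges to the law of a normal variable $Z$ with mean $-1/2$ and variance $1$.

Fix $h>0$ and $R\in h\mathbb N$, and put $f(x):=\min\{R,h\lfloor x/h\rfloor\}$. Write
$$B:=\mathbb E\big[\omega_w\delta_{f(x_w)}\,\big|\,x_w\ge-R\big]=\sum_{|j|\le R/h}\pi_j^\varepsilon\,\tau_j\,\delta_{jh},$$
with states $\tau_j$. The measures $\pi^\varepsilon$ converge to the conditional law $\pi$ of $f(Z)$ given $Z\ge-R$, and every $\pi_j$ is positive. Since $f(x)\le x$, (7) and Lemma V.3 give
$$n\Delta(\varrho_\vartheta\|\varrho_\vartheta+\varepsilon X_\vartheta)\le\widetilde\Delta(B)+\mathbb E\big[(R-x_w)\mathbf 1_{\{x_w<-R\}}\big].\tag{23}$$

Next we show that the $\tau_j$ are close to each other, uniformly in $n$. The argument is the tensorization of maximal correlation, as in [1]. Put $\Omega:=\varrho_\vartheta^{\otimes n}$ and $\|Y\|_\Omega:=\|\Omega^{-1/4}Y\Omega^{-1/4}\|_2$. By Hölder's inequality, $\|Y\|_1\le\|Y\|_\Omega$. For an event $E$ of positive probability,
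$$\mathbb E[\omega_w|E]-\Omega=\sum_{\emptyset\ne A\subseteq\{1,\dots,n\}}a_A\,X_\vartheta^{\otimes A}\otimes\varrho_\vartheta^{\otimes A^c},\qquad a_A:=\mathbb E\Big[\prod_{k\in A}w_k\,\Big|\,E\Big].$$
Parseval's identity gives $\sum_Aa_A^2\le1/\mathbb P(E)$. The tensor products in the sum are orthogonal for $\|\cdot\|_\Omega$, with squared norms $(2\sqrt{\vartheta(1-\vartheta)})^{|A|}\le2\sqrt\vartheta$. Hence
$$\big\|\mathbb E[\omega_w|E]-\Omega\big\|_1^2\le2\sqrt\vartheta/\mathbb P(E).\tag{24}$$

Fix tags $\chi$ for $\pi$. By (24) and Lemma II.5, for all sufficiently small $\vartheta$ and $\varepsilon$ there is a channel $[\chi_j]\mapsto\tau_j$. Thus
$$\widetilde\Delta(B)\le\Delta((\pi^\varepsilon)^\chi)\le\Delta(\pi^\chi)+o(1)\qquad(\varepsilon\searrow0).$$
The second inequality is Lemma II.6 for $\Psi=V(\cdot)V^*$, where $V\chi_j:=(\pi_j^\varepsilon/\pi_j)^{1/2}\chi_j$, so that $V\to I$. Since $\chi$ was arbitrary, (23) gives
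$$\limsup_{\vartheta\searrow0}\limsup_{\varepsilon\searrow0}\ \varepsilon^{-2}\Delta(\varrho_\vartheta\|\varrho_\vartheta+\varepsilon X_\vartheta)\le\widetilde\Delta(\pi)+\mathbb E\big[(R-Z)\mathbf 1_{\{Z<-R\}}\big].$$
Now let $h\searrow0$ and $R\to+\infty$. The last term vanishes, and $-K_{1-s}(\pi)\to s/2$ boundedly on $[0,1]$. By (9), the right side tends to $\bar s/2$. This proves (21).

Finally, $\nu:=\operatorname{Tr}M_{\varrho,\sigma}$ is supported in an interval of length $\ell$. Hoeffding's lemma gives
$$D^{\max}(\varrho\|\sigma)-D_s^{\max}(\varrho\|\sigma)=K_{1-s}(\nu)-K_0(\nu)\le(1-s)\ell^2/8 .$$
Integrating and using (10) proves (22). Agreement to second order gives $\bar s=1$ by (20) and (21). ∎

## VI. Conclusion and outlook

For relative entropies, the geometric construction of [10] reaches exactly what the bound (2) allows. No additive and monotone relative entropy satisfying that bound is smaller than $D^{{\rm Um},\#_\gamma}$ on any input. The range of the construction, the best constants, and the weight of the Belavkin–Staszewski summand can all be read off from the boundary measure.

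We have not determined the pointwise infimum of the relative entropies with a general prescribed boundary measure $\mu$. In particular, we do not claim the averaged bound $\Delta\ge\int D^{{\rm Um},\#_s}\,d\mu(s)$. Our argument would need one test that is asymptotically optimal against several geometric means at once. A multi-variate range theorem would also require a new idea, since three positive operators need not be simultaneously diagonalizable by a congruence.

## Appendix A: Proof of Lemma II.6

*Item 1.* We may assume $\varrho>0$ and $\operatorname{Tr}\sigma=1$. By replacing $\sigma'$ with $(1+\delta)\sigma'$ and letting $\delta\searrow0$, we may also assume $\sigma'>\sigma$. Put $c:=\operatorname{Tr}\sigma'-1$, $p:=(1-\varepsilon^2,\varepsilon^2)$ and $q:=(1,c)$. Since $\alpha>0$, we have $D_\alpha(p\|q)\to0$ as $\varepsilon\searrow0$.

Consider the map that applies $X\mapsto(1-\varepsilon)X+\varepsilon(\operatorname{Tr}X)\tau_1$ on the first letter and $X\mapsto(\operatorname{Tr}X)\tau_2$ on the second. It sends $(\varrho\otimes p,\sigma\otimes q)$ to $(\varrho,\sigma')$ provided that
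$$(1-\varepsilon^2)\tau_1+\varepsilon\tau_2=(1+\varepsilon-\varepsilon^2)\varrho,\qquad\varepsilon\tau_1+c\tau_2=\sigma'-(1-\varepsilon)\sigma .$$
For small $\varepsilon$ this system has a unique solution. Both $\tau_i$ are self-adjoint with trace one, and they converge to the positive definite operators $\varrho$ and $(\sigma'-\sigma)/c$. So the map is a channel for small $\varepsilon$, and the assertion follows.

*Item 2.* Put $E:=I-\Psi^*(I)/(1+\varepsilon)\ge0$. The channel
$$\Phi(X):=\frac{\Psi(X)}{1+\varepsilon}+(\operatorname{Tr}EX)\,\Psi(\varrho)$$
satisfies $\Phi(\varrho)=\Psi(\varrho)$. Moreover, $\operatorname{Tr}E\sigma\le C\operatorname{Tr}E\varrho\le C\varepsilon$ and $\Psi(\varrho)\le C\Psi(\sigma)$. Hence $\Phi(\sigma)\le(1+C^2\varepsilon)\Psi(\sigma)$. Apply item 1. ∎

## Appendix B: Proof of Lemma V.3

*Item 1.* Write $T=\sum_{i\ge1}T_i\delta_{y_i}$. For orthonormal vectors $e_0,e_1,\dots$, put
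$$F:=(1-\eta)[e_0]\,\delta_0+\eta\sum_{i\ge1}(\operatorname{Tr}T_i)[e_i]\,\delta_{y_i-R}.$$
This ensemble is independent and commutative, so $\widetilde\Delta(F)=\eta(R-K_0(\operatorname{Tr}T))$.

Measure the second system of $B*F$. On outcome $0$, keep the first system. On outcome $i\ge1$, replace it by $T_i/\operatorname{Tr}T_i$. The result is
$$(1-\eta)B+\eta\,T*(\operatorname{Tr}B)*\delta_{-R}\ \preceq\ M .$$
Thus $\widetilde\Delta(M)\le\widetilde\Delta(B)+\widetilde\Delta(F)$.

*Item 2.* Let $M=\sum_{y=1}^kp_yM^{(y)}$, with all ensembles supported in $[-C,C]$. Fix $\varepsilon>0$, and put $n_y:=\lceil n(p_y+\varepsilon)\rceil$ and $r:=\sum_yn_y-n\le k(n\varepsilon+1)$.

Expand $M^{*n}$ as a mixture over words in $\{1,\dots,k\}^n$. Let $B$ be the conditional mixture over the words in which each $y$ occurs at most $n_y$ times. The other words have total probability $\eta_n\to0$. By item 1,
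$$n\widetilde\Delta(M)\le\widetilde\Delta(B)+2Cn\eta_n .$$
Now start from $n_y$ copies of each $M^{(y)}$. Draw a word from the conditional distribution, arrange $n$ of the systems according to it, and trace out the other $r$. Each discarded system contributes a convolution with a scalar measure supported in $[-C,C]$. The output is therefore $\preceq B*\delta_{Cr}$, and
$$\widetilde\Delta(B)\le\sum_yn_y\widetilde\Delta(M^{(y)})+Cr .$$
Divide by $n$, let $n\to+\infty$, and then let $\varepsilon\searrow0$. ∎
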